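# A MULTIPLIER METHOD WITH AUTOMATIC PENALTY LIMITATION AND CONVERGENT MULTIPLIERS FOR DEGENERATE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak and Tits constructed a multiplier method whose penalty stays finite and whose iterates and multipliers converge, under linear independence and second order nondegeneracy hypotheses. We obtain these conclusions without either hypothesis. We assume that the data have locally Lipschitz gradients, that the gradient of the constraint violation stays away from zero at the infeasible points of each bounded set, and that the iterates are bounded. The multipliers need not be unique, and no Łojasiewicz inequality is used. The method is a proximal multiplier iteration backed by a search whose cost is exponential in the number $n$ of variables. For $n\ge4$, its linearized version reduces the Kuhn-Tucker residual to $\varepsilon$ within $\varepsilon^{-(n-1)-o(1)}$ evaluations. We prove that, under the same assumptions, no deterministic method with convergent multipliers has a smaller exponent, even on problems with only one Kuhn-Tucker point.

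Key Words: nonlinear programming, multiplier methods, penalty limitation, total convergence, nonunique multipliers, evaluation complexity

## 1. Introduction

The multiplier method of Hestenes [H1] and Powell [P2] was designed to solve constrained problems without driving a penalty to infinity. Polak and Tits [P1, Theorem 2] showed how to secure this from an arbitrary starting point. When their iterates are bounded, the penalty is raised finitely often and the whole sequence of triplets $(x_i,\lambda_i,\psi_i)$ converges. They called the second property *total convergence*. Besides smoothness and a Mangasarian-Fromovitz condition at every point, they assumed that

(a) the active constraint gradients are linearly independent at Kuhn-Tucker points;

(b) each Kuhn-Tucker point satisfying the second order necessary condition also satisfies the sufficient condition, with strict complementarity;

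(c) a compact set with all the multipliers in its interior is known.

Later work has taken three directions. The first retains second order hypotheses. Penalty bounds near nondegenerate solutions appear in [C1, A2], and under second order sufficiency with a unique multiplier in [B3]. Fernández and Solodov [F1] need only second order sufficiency, but they start near a primal-dual solution.

The second direction replaces (b) by a Łojasiewicz inequality. Bolte, Sabach and Teboulle [B5], and Liu, Deng, Wang and Wen [L1], obtain primal-dual convergence in this way when the constraint Jacobian is uniformly surjective. For sequential quadratic programming with semialgebraic data, Bolte and Pauwels [B4] obtain a finite penalty and primal convergence under a Mangasarian-Fromovitz condition. For general smooth data, even unconstrained descent may fail to converge [A1].

The third direction weakens (a) to an error bound [A3, K1], or removes (c) [B2]. Its conclusions concern accumulation points.

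We know of no earlier method whose triplets are proved to converge when (a), (b) and (c) are all dropped and nothing is put in their place. We present one here. Under Assumptions 1 and 2 below, which are weaker than the remaining assumptions of [P1], and for bounded iterates, (i) its penalty is eventually constant and (ii) its triplets converge to a Kuhn-Tucker triplet (Theorem 1). Under the assumptions of [P1], and with second order trial steps, the limit is again a strong local minimizer (Corollary 1).

Two ideas are involved. The first is to confine the multipliers to a ball whose radius is the penalty. The multiplier iteration then works on an exact penalty function, a connection which goes back to Bertsekas [B1]. We add Rockafellar's proximal term [R1] and move its center only when that function decreases. This limits the penalty without second order information.

The second idea deals with triplets that move too fast. A search then lists approximate Kuhn-Tucker triplets, and a pointer advancing along a space-filling curve chooses one. This is a form of the leftmost branch argument for König's lemma, and such curves are familiar in global optimization [S1]. Only the constraint hypersurfaces need to be examined finely, which leads to the exponent $n-1$.

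Theorem 2 shows that this exponent is optimal for deterministic methods when $n\ge4$. Its examples have a single Kuhn-Tucker point, so the whole difficulty lies in the multipliers. The proof uses a resisting oracle [N1] which hides a path, as in [H4], and combines it with a repeatedly folded constraint surface. Known bounds in fixed dimension, such as those of [H6], concern the different task of finding one approximate stationary point.

Three qualifications should be kept in mind. The search is a theoretical safeguard and is impractical for large $n$. The proximal weight tends to infinity, as slowly as one wishes, and plays the part of the vanishing step bound of [P1]. Finally, we assume that all proximal centers are bounded, whereas part (ii) of [P1, Theorem 2] needs only one accumulation point once the penalty is known to be bounded.

## 2. A Scheme for Forcing Convergence of the Triplets

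Consider the problem

$$\min\{f(x)\mid g(x)\le0,\ h(x)=0\},\tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^\ell$. We write $G=(g,h)$ and $y=(\lambda,\psi)$, so that a triplet becomes a pair $(x,y)$. Let $K=\mathbb R^m_+\times\mathbb R^\ell$, let $\Pi$ be the projection onto $K$, and put

$$L(x,y)=f(x)+\langle y,G(x)\rangle,\qquad V(x)=\|\Pi G(x)\|.$$

Norms are Euclidean unless marked otherwise. Where $V>0$, we have $\nabla V=G'^T\Pi G/V$.

**Assumption 1:** The functions $f$ and $G$ have locally Lipschitz first derivatives. ¤

**Assumption 2:** For each bounded $X\subset\mathbb R^n$ there is a $\sigma>0$ such that $\|\nabla V(x)\|\ge\sigma$ whenever $x\in X$ and $V(x)>0$. ¤

Near a feasible point, Assumption 2 is the Polyak-Łojasiewicz constraint qualification [A3, K1]. It follows from Assumption 2(i) of [P1]. Indeed, if it fails, then passing to the limit in the unit vectors $\Pi G/V$ gives a point $x$ and a nonzero $y\in K$ with $G'(x)^Ty=0$ and with $\lambda^j=0$ whenever $g^j(x)<0$. This is what that assumption excludes.

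For $c\ge1$ we use the augmented Lagrangian and an exact penalty function,

$$F(x,y,c)=f(x)+\frac{\|\Pi(y+cG(x))\|^2-\|y\|^2}{2c},\qquad \Psi_c=f+cV+\frac c2V^2.\tag{2}$$

**Definition 1:** The *residual* of $(x,y)\in\mathbb R^n\times K$ is

$$R(x,y)=\max\Big\{\|\nabla_xL(x,y)\|_\infty,\ V(x),\ \max_{j\le m}\min\{\lambda^j,-g^j(x)\}\Big\}.\tag{3}$$

It is locally Lipschitz and vanishes exactly at Kuhn-Tucker pairs. An *evaluation* is a computation of $f$, $G$ and their derivatives at one point. ¤

Fix a nondecreasing sequence $\omega_k\to\infty$ with $1\le\omega_k\le k$. At stage $k$ we write $\varepsilon=2^{-k}$ and $\omega=\omega_k$, and we use the possibly empty polytopes

$$\Lambda_k(x)=\{y\in K\mid \|y\|_\infty\le2c,\ R(x,y)\le\omega\varepsilon\}.\tag{4}$$

For a cube $Q$, let $\pi:[0,1]\to Q\times[-2c,2c]^{m+\ell}$ be the Hilbert curve, rescaled to that box. It is surjective and Hölder continuous.

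**Algorithm 1** (one search)

**Data:** $k$, $c$, a closed cube $Q$, a point $x_0\in Q$, a pointer $\tau\in[0,1]$.

**Step 1:** Put $\delta=\sqrt\varepsilon/\omega$. Let $\Gamma\subset Q$ consist of $x_0$ and a regular grid of $O(\delta^{-n})$ points which comes within $\delta$ of every point of $Q$. Let $\bar z$ minimize $\Psi_c$ on $\Gamma$.

**Step 2:** From each point of $\Gamma$, take $1/\varepsilon$ steps of the iteration $u\leftarrow u-\nabla f(u)/\omega$. All the points visited are *candidates*.

**Step 3:** For each $j\le m+\ell$, examine cubes recursively, beginning with $Q$. A cube with center $u$ and diameter $D$ is retained if

$$|G^j(u)|\le\omega D\quad\text{and}\quad\|\nabla G^j(u)\|+\omega D\ge1/\omega.\tag{5}$$

If it is retained and $D>\varepsilon$, examine its $2^n$ half-size subcubes. If it is retained and $D\le\varepsilon$, make $u$ a candidate.

**Step 4:** Form

$$\mathcal L_k=\{(u,y)\mid u\in Q\text{ is a candidate},\ \Psi_c(u)\le\Psi_c(\bar z)+1/\omega,\ y\in\Lambda_k(u)\}.\tag{6}$$

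**Step 5:** Find the least multiple $\tau'$ of $2^{-k}$ in $[\tau,1]$ such that $\operatorname{dist}(\pi(\tau'),\mathcal L_k)\le1/\omega$. If there is one, set $\tau=\tau'$ and return a point of $\mathcal L_k$ nearest to $\pi(\tau)$. Otherwise set $\tau=0$ and report failure. ¤

Step 5 requires finitely many quadratic programs and no evaluations.

**Lemma 1:** Suppose that Assumptions 1 and 2 hold. Fix $c$, $Q$ and $x_0$. Let $x^*\in\operatorname{int}Q$ minimize $\Psi_c$ on $Q$, and suppose that $x^*$ is a Kuhn-Tucker point with a multiplier in $[-2c,2c]^{m+\ell}$. Then there is such a multiplier $y^*$ for which

$$\operatorname{dist}((x^*,y^*),\mathcal L_k)\le1/(2\omega_k)\quad\text{for all large }k.\tag{7}$$

**Proof:** Let $M$ bound the first derivatives of the data, and their Lipschitz constants, on $Q$. Throughout, $k$ is large. Note that $\Psi_c(\bar z)\ge\Psi_c(x^*)$ and that $\omega\varepsilon\to0$.

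Suppose first that $G^j(x^*)=0$ and $\nabla G^j(x^*)\ne0$ for some $j$. Every subcube containing $x^*$ then satisfies (5), so some candidate $u$ has $\|u-x^*\|\le\varepsilon$. With the given multiplier $y^*$, both $R(u,y^*)$ and $\Psi_c(u)-\Psi_c(x^*)$ are $O(\varepsilon)$. Hence $(u,y^*)\in\mathcal L_k$, and (7) holds.

In the remaining case, every constraint which vanishes at $x^*$ has zero gradient there. Thus $\nabla V$ would tend to zero along any infeasible sequence tending to $x^*$. By Assumption 2, some ball $B\subset Q$ about $x^*$ is feasible. Then $x^*$ minimizes $f$ on $B$, and we may take $y^*=0$.

Consider Step 2 from a grid point within $\delta$ of $x^*$. Initially $f-f(x^*)\le M\delta^2$. A step from a point in the inner half of $B$ has length at most $M/\omega$, and so ends in $B$. If $\|\nabla f\|>\varepsilon$ at its start and its length is $s$, it lowers $f$ by at least

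$$\|\nabla f\|^2/(2\omega)\ge\max\{\varepsilon s/2,\ \varepsilon^2/(2\omega)\}.$$

By induction, the steps taken before $\|\nabla f\|\le\varepsilon$ first holds have total length at most $2M\delta^2/\varepsilon=2M/\omega^2$, and they stay in the inner half of $B$. Their number is at most $2M/(\omega\varepsilon)<1/\varepsilon$. Hence there is a feasible candidate $u$ with

$$\|\nabla f(u)\|\le\varepsilon,\qquad f(u)\le f(x^*)+M\delta^2,\qquad\|u-x^*\|\le\delta+2M/\omega^2.$$

Then $(u,0)\in\mathcal L_k$, and (7) holds. ¤

**Lemma 2:** Under Assumption 1, for fixed $Q$ and $n\ge4$, Algorithm 1 uses $O(\omega^n\varepsilon^{-(n-1)})$ evaluations.

**Proof:** Steps 1, 2 and the corresponding part of Step 4 use $O(\omega^n\varepsilon^{-n/2-1})$ evaluations, and $n/2+1\le n-1$.

We claim that Step 3 retains $O(\omega^3D^{1-n})$ cubes of diameter $D$. If $D>1/(2\omega^2)$, there are only $O(\omega^2D^{1-n})$ cubes of that size in all. Otherwise, each retained center has $|\partial_iG^j|\ge a:=1/(2\sqrt n\,\omega)$ for some $i$.

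Take a line of centers parallel to the $i$th axis. With $M$ as in Lemma 1, cut it into $O(\omega)$ intervals of length at most $a/(2M)$. On an interval containing a center of the above kind, $\partial_iG^j$ has constant sign and modulus at least $a/2$. Its points with $|G^j|\le\omega D$ therefore lie within $4\omega D/a$ of one another, and include $O(\omega^2)$ centers. There are $O(D^{1-n})$ lines, which proves the claim.

Summing over the dyadic values of $D$ gives $O(\omega^3\varepsilon^{1-n})$ further evaluations. ¤

**Proposition 1:** Under the hypotheses of Lemma 1, run Algorithm 1 for an infinite increasing sequence of indices $k$, passing the pointer from each run to the next. Then only finitely many runs fail. The outputs converge to a Kuhn-Tucker pair $(\hat x,\hat y)$, and $\hat x$ minimizes $\Psi_c$ on $Q$.

**Proof:** Choose $\tau^*$ with $\pi(\tau^*)=(x^*,y^*)$, and put $\tau_k^*=2^{-k}\lfloor2^k\tau^*\rfloor$. This sequence is nondecreasing. By (7), Hölder continuity and $\omega_k\le k$, there is a $k_1$ such that

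$$\operatorname{dist}(\pi(\tau_k^*),\mathcal L_k)\le1/\omega_k\quad\text{for }k\ge k_1.$$

Suppose that a run with $k\ge k_1$ fails. The pointer is then zero. By induction, each later run succeeds and leaves $\tau\le\tau_k^*$. Hence there are finitely many failures.

After the last failure the pointer is nondecreasing, so it has a limit $\hat\tau$. Each output is within $1/\omega_k$ of $\pi(\tau)$, and so the outputs converge to $\pi(\hat\tau)$. The other assertions follow from (4), (6) and the fact that $\Psi_c(\bar z)\to\min_Q\Psi_c$. ¤

## 3. A Scheme for Limiting the Penalty

Let $Y_c=\{y\in K\mid\|y\|\le c\}$. The following procedure works around a point $z$, called its *center*, and has two versions. In the *exact version*, $\tilde f=f$ and $\tilde G=G$. In the *linearized version*, $\tilde f$ and $\tilde G$ are the first order Taylor polynomials at $z$. Define $\tilde F$ and $\tilde\Psi_c$ from them by (2), and put

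$$r=\omega c,\qquad\eta=\frac{\varepsilon^2}{8r},\qquad H(x,y)=\tilde F(x,y,c)+\frac r2\|x-z\|^2.\tag{8}$$

**Procedure A**

**Data:** $k$, $c$, a center $z$, a multiplier $y\in Y_c$.

**Step 1:** Repeat (a)–(c) at most $T=\lceil r^2/\eta^2\rceil+1$ times.

(a) Minimize $H(\cdot,y)$ approximately: starting from $x=z$, take $J=\lceil\log_2(r/\eta)\rceil$ steps of $x\leftarrow x-\nabla_xH(x,y)/r$.

(b) If $\tilde\Psi_c(x)-\tilde F(x,y,c)\le\eta$, go to Step 2.

(c) Replace $y$ by the Hestenes update $\Pi(y+c\tilde G(x))$, scaled back to norm $c$ if it is longer.

**Step 2:** Test $w=x$ and, optionally, the second order trial points of the Appendix for

$$\|w-z\|\le\omega^{-1/2},\qquad\Psi_c(w)\le\Psi_c(z)-\eta.\tag{9}$$

If some $w$ passes, set $z=w$ and go to Step 1. Otherwise return $(z,y)$. ¤

**Algorithm 2**

**Data:** $x_0\in\mathbb R^n$, $y_0\in K$, $c_1\ge1$.

**Parameters:** $\beta>0$ and the sequence $\{\omega_k\}$.

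**Step 0:** Set $k=1$ and $\tau=0$.

**Step 1:** Put $c=c_k$. Let $z=x_{k-1}$ if $\Psi_c(x_{k-1})\le\Psi_c(x_0)+1$, and $z=x_0$ otherwise. Run Procedure A from $z$ and the projection of $y_{k-1}$ onto $Y_c$. Let $x$ be the center returned. If $\Lambda_k(x)$ is nonempty and its point $y$ nearest to $y_{k-1}$ satisfies

$$\|(x,y)-(x_{k-1},y_{k-1})\|\le\beta/k^2,\tag{10}$$

set $(x_k,y_k)=(x,y)$ and go to Step 3.

**Step 2:** Let $Q$ be the smallest cube $[-2^s,2^s]^n$, with $s$ an integer, which contains the unit balls about all centers used so far. Run Algorithm 1, and then run Procedure A from $(\bar z,0)$. Let $(x_k,y_k)$ be the output of Algorithm 1 or, if it failed, that of Procedure A.

**Step 3:** If a call of Procedure A at this stage returned a center with $V>\varepsilon$, set $c_{k+1}=2c_k$. Otherwise set $c_{k+1}=c_k$. Increase $k$ by one and go to Step 1. ¤

No constant of the problem is needed to run the algorithm. Because of the restart in Step 1 (compare [L2]), every center of stage $k$ satisfies

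$$\Psi_{c_k}(z)\le\Psi_{c_k}(x_0)+1.\tag{11}$$

Hence the centers are bounded if $f$ is bounded below and $V$ has bounded level sets. They are also bounded if $x_0$ is feasible and $\Psi_{c_1}$ has bounded level sets.

We say that the *second order sufficient condition* holds at a Kuhn-Tucker pair $(\hat x,y)$ if $\langle e,\nabla_x^2L(\hat x,y)e\rangle>0$ for every $e\ne0$ such that $\langle\nabla f(\hat x),e\rangle\le0$, $h'(\hat x)e=0$, and $\langle\nabla g^j(\hat x),e\rangle\le0$ for all active $j$.

**Theorem 1:** Suppose that Assumptions 1 and 2 hold and that the centers used by Algorithm 2 form a bounded set. Then every stage terminates, and the following hold.

(i) For all large $k$, $c_k$ equals a constant $\hat c$ and $R(x_k,y_k)\le\omega_k2^{-k}$.

(ii) The sequence $(x_k,y_k)$ converges to a Kuhn-Tucker pair $(\hat x,\hat y)$.

(iii) If Step 2 is executed infinitely often, then $\hat x$ is a local minimizer for (1).

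(iv) Suppose that the data are $C^2$, that the trial points are used, and that the active constraint gradients at $\hat x$ are linearly independent. Then $\nabla_x^2L(\hat x,\hat y)$ is positive semidefinite on the subspace orthogonal to those gradients.

(v) Suppose that the data are $C^2$, that the second order sufficient condition holds for every multiplier at $\hat x$, and that one of these multipliers has norm less than $\hat c$. Then Step 2 is executed only finitely often.

(vi) The first $k$ stages use $O(\omega_k^n2^{(n-1)k})$ evaluations, provided that $n\ge4$ in the linearized version, or $n\ge8$ in the exact version. ¤

The proof rests on three lemmas. They concern pairs $(z,y)$, with $y\in Y_c$, such that

$$\|\nabla_xF(z,y,c)\|\le2\varepsilon,\qquad\Psi_c(z)-F(z,y,c)\le\varepsilon^2.\tag{12}$$

**Lemma 3:** For every $x$, we have $\Psi_c(x)=\max_{y\in Y_c}F(x,y,c)$. If (12) holds and $V(z)\le\varepsilon\le1$, then $y^+=\Pi(y+cG(z))$ satisfies $\|y^+\|\le2c$ and $R(z,y^+)\le2c\varepsilon$.

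**Proof:** Since $\|\Pi(y+cG)\|\le\|y\|+cV$, we have $F\le\Psi_c$ on $Y_c$. Equality holds at $y=c\,\Pi G/V$ if $V>0$, and at $y=0$ if $V=0$.

Next, $\|y^+\|\le c+cV\le2c$ and $\nabla_xL(z,y^+)=\nabla_xF(z,y,c)$. Moreover,

$$F-f=\langle y^+,G\rangle-\frac{\|y^+-y\|^2}{2c}\le(c+cV)V-\sum_{j\le m}(y^+)^j\max\{0,-g^j\}.$$

By (12), the last sum is at most $cV^2/2+\varepsilon^2\le2c\varepsilon^2$. Hence $\min\{(y^+)^j,-g^j\}\le\sqrt{2c}\,\varepsilon$ for each $j\le m$. ¤

Let $X$ be a closed ball containing the unit balls about all centers. By Assumption 1 there is an $M\ge1$, independent of $c\ge1$ and of the center $z$, such that on $X\times Y_c$

$$|\tilde F|\le Mc,\quad\|\nabla_x\tilde F\|\le Mc,\quad\|\nabla_y\tilde F\|\le M,\quad|F-\tilde F|\le Mc\|x-z\|^2.\tag{13}$$

We may also suppose that $\nabla_xF$ and $\nabla_x\tilde F$ are $Mc$-Lipschitz in $x$ and $M$-Lipschitz in $y$, that $\|\nabla f\|\le M$, and that $V^2/2$ has an $M$-Lipschitz gradient on $X$. Finally, $\tilde F$ is concave in $y$, and its gradient $(\Pi(y+c\tilde G)-y)/c$ is $(1/c)$-Lipschitz in $y$.

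**Lemma 4:** If $\omega\ge144M^2$, the output of Procedure A satisfies (12), whatever the value of $c\ge1$.

**Proof:** On $X$, the function $H(\cdot,y)$ is $(r/2)$-strongly convex and has a $(3r/2)$-Lipschitz gradient. The map iterated in Step 1(a) is $x\mapsto z-\nabla_x\tilde F(x,y,c)/r$. It decreases $H$, sends the unit ball about $z$ into the ball of radius $M/\omega$, and contracts distances by a factor at most $1/2$. Therefore

$$\|x-z\|\le M/\omega,\qquad H(x,y)\le F(z,y,c),\qquad\|\nabla_xH(x,y)\|\le r2^{-J}\le\eta.\tag{14}$$

Suppose that test (b) fails at $(x,y)$, and let $(x',y')$ be the next pair. Put $\Delta=y'-y$ and $v=\nabla_y\tilde F(x,y,c)$. Then $y'$ is the projection of $y+cv$ onto $Y_c$. For any $y''\in Y_c$, concavity and the projection inequality give

$$\tilde F(x,y'',c)-\tilde F(x,y,c)\le\langle v,\Delta\rangle+\langle\Delta,y''-y'\rangle/c\le3M\|\Delta\|.$$

By Lemma 3, it follows that $\|\Delta\|>\eta/(3M)$.

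The projected gradient step also gives $H(x,y')\ge H(x,y)+\|\Delta\|^2/(2c)$. Strong convexity gives

$$H(x',y')\ge H(x,y')-\|\nabla_xH(x,y')\|^2/r\ge H(x,y')-2(\eta^2+M^2\|\Delta\|^2)/r.$$

Consequently,

$$H(x',y')-H(x,y)\ge\|\Delta\|^2/(4c)-2\eta^2/r\ge2\eta^2/r.$$

By (13) and (14), these values of $H$ lie in $[-Mc,Mc]$. Since $2(T-1)\eta^2/r\ge2r>2Mc$, test (b) cannot fail $T$ times.

Thus Step 1 ends with (b) satisfied. Put $s=\|x-z\|$. By (13), (14) and Lemma 3,

$$\Psi_c(x)\le\tilde F(x,y,c)+\eta+Mcs^2\le F(z,y,c)+\eta-\tfrac38rs^2.$$

The first condition in (9) holds for $w=x$, by (14). When the procedure returns, the second must have failed, and so

$$\Psi_c(z)-F(z,y,c)+\tfrac38rs^2<2\eta=\varepsilon^2/(4r).$$

This gives the second inequality in (12), and also $rs\le\varepsilon$. Finally, $\nabla_xF$ and $\nabla_x\tilde F$ agree at $z$, so $\|\nabla_xF(z,y,c)\|\le\eta+rs+Mcs\le2\varepsilon$. ¤

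**Lemma 5:** There is a $\bar c$ such that, if $c>\bar c$, $\varepsilon\le1$ and (12) holds at a center $z$, then $V(z)\le\varepsilon$.

**Proof:** Let $\sigma\le1$ be given by Assumption 2 for $X$, and suppose that $V(z)>\varepsilon$. Put $t=\sigma\varepsilon/(2M)$ and $x=z-t\nabla V(z)/\|\nabla V(z)\|$. Then $V(x)^2\le V(z)^2-2t\sigma V(z)+Mt^2$, and hence

$$V(x)\le\frac{V(x)^2+V(z)^2}{2V(z)}\le V(z)-\tfrac34\sigma t.$$

It follows that $\Psi_c(x)\le\Psi_c(z)+Mt-\frac34c\sigma t$. On the other hand, Lemma 3 and (12) give

$$\Psi_c(x)\ge F(x,y,c)\ge\Psi_c(z)-\varepsilon^2-2\varepsilon t-Mct^2/2.$$

Comparing the two bounds and dividing by $t$, we obtain $c\sigma/2\le M+2+2M/\sigma$. ¤

**Proof of Theorem 1:** Each move of the center lowers $\Psi_c$ by $\eta$. Since the centers are bounded, every call of Procedure A terminates.

(i)–(iii) By Lemmas 4 and 5, the penalty is doubled finitely often. Write $c=\hat c$ for its last value. For large $k$, every output of Procedure A satisfies (12) and $V\le\varepsilon$, so Lemma 3 applies to it.

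Suppose that Step 2 is executed finitely often. Then (10) holds for all large $k$, so $(x_k,y_k)$ converges. Also $y_k\in\Lambda_k(x_k)$, which gives (i) and (ii).

Suppose instead that Step 2 is executed infinitely often. The cube $Q$ is eventually constant and contains the unit balls about all centers. Consider the centers returned by the calls of Procedure A in Step 2, and let $x^*$ be one of their accumulation points. By Lemma 3, $x^*$ is a Kuhn-Tucker point with a multiplier of norm at most $2c$. It lies in $\operatorname{int}Q$. It minimizes $\Psi_c$ on $Q$, because those centers have values at most $\Psi_c(\bar z)$.

Proposition 1 therefore applies. The pairs produced by Step 2 converge to a Kuhn-Tucker pair $(\hat x,\hat y)$, and $y_k\in\Lambda_k(x_k)$ for all large $k$. Between an execution of Step 2 at stage $k$ and the next one, the pairs move by at most $\sum_{i>k}\beta/i^2\le\beta/k$. Thus the whole sequence converges.

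Finally, $x_k$ is a center at stage $k+1$ for all large $k$, so $\hat x\in\operatorname{int}Q$. Since $\hat x$ is feasible and minimizes $\Psi_c$ on $Q$, it is a local minimizer for (1).

(iv) If Step 2 is executed infinitely often, this is the classical necessary condition at a local minimizer. Otherwise, for large $k$, $x_k$ is a center at which no trial point passes (9), and Lemma A1 applies.

(v) We use two known consequences of the second order sufficient condition at a Kuhn-Tucker pair $(\hat x,y)$. Neither needs a constraint qualification.

- If $c>\|y\|$, then $\hat x$ is a strict local minimizer of $f+cV$ [H3].
- For $(x',y')\in\mathbb R^n\times K$ near $(\hat x,y)$, we have $\|x'-\hat x\|=O(R(x',y'))$ [H2]; see also [F1].

Let $\hat\Lambda$ be the polytope of multipliers at $\hat x$ with $\|y\|_\infty\le2c$. By compactness there are $\rho,C>0$ such that

$$\|x'-\hat x\|\le CR(x',y')\quad\text{if }\|x'-\hat x\|\le\rho,\ y'\in K,\ \|y'\|_\infty\le2c,\ R(x',y')\le\rho.\tag{15}$$

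Decrease $\rho$ so that $\hat x$ is the only minimizer of $\Psi_c$ within distance $2\rho$.

We now use the trapping argument of [P1]. For large $k$, Step 1 starts from $x_{k-1}$, where $\Psi_c$ is below its minimum on the shell $\rho\le\|x'-\hat x\|\le2\rho$. The centers descend in steps shorter than $\rho$, so the returned center $x$ is within $\rho$ of $\hat x$.

By Lemma 3 and (15), $\|x-\hat x\|=O(\varepsilon)$. Hence $\hat\Lambda\subset\Lambda_k(x)$ for large $k$. By (i) and (15), $\|x_{k-1}-\hat x\|=O(\omega\varepsilon)$. Thus $y_{k-1}$ violates the linear system defining $\hat\Lambda$ by $O(\omega\varepsilon)$, and Hoffman's bound [H5] gives $\operatorname{dist}(y_{k-1},\hat\Lambda)=O(\omega\varepsilon)$. The left side of (10) is therefore $O(k2^{-k})$, and the test is eventually always passed.

(vi) A call of Procedure A makes $O(1/\eta)=O(\omega\varepsilon^{-2})$ moves. Each move costs $O(1)$ evaluations in the linearized version, and $O(TJ)=O(k\omega^4\varepsilon^{-4})$ in the exact version. Add the bound of Lemma 2 and sum over the stages. ¤

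**Corollary 1:** Suppose that Assumptions 1–3 of [P1] hold, that the trial points are used, and that the centers are bounded. Then the penalty is eventually constant, and the triplets converge to a strong local minimizer, in the sense of [P1], and its multipliers.

**Proof:** Those assumptions imply ours and include (a) and (b) of Section 1. Apply parts (i), (ii) and (iv) of Theorem 1. ¤

## 4. The Cost of Convergent Multipliers

Let $n\ge4$ and $d=n-1$, and write $x=(u,t)\in\mathbb R^d\times\mathbb R$. Fix a smooth, radial, radially nonincreasing function $\chi$ on $\mathbb R^d$ which equals 1 for $\|u\|\le1/2$ and has compact support in the open unit ball. Put

$$\chi_s(u)=\chi(u/s),\qquad C_\chi=\max\|\nabla\chi\|,\qquad\sigma=\frac1{8(1+C_\chi)}.$$

We consider the problems

$$\min\{t\mid E(u)+\phi(u)-t\le0,\ \ E(u)-\phi(u)-t\le0\}.\tag{16}$$

Let $\mathcal P_n$ consist of those which have exactly one Kuhn-Tucker point, and in which $E$ and $\phi$ have Lipschitz gradients and agree outside the unit ball with

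$$E_0(u)=\sigma^2\sqrt{1+\|u\|^2}+\sigma u^1,\qquad\phi_0(u)=u^1.$$

Both constraints have derivative $-1$ in $t$, so Assumption 2(i) of [P1] holds. With $e_2$ the second coordinate vector, $x_0=(2e_2,1)$ is feasible. Also $\Psi_1$ has bounded level sets, since $E+|\phi|\to\infty$ as $\|u\|\to\infty$. By (11), Theorem 1 applies to every member of $\mathcal P_n$ when we start from this $x_0$.

**Definition 2:** A *deterministic method* chooses each query point as a function of the earlier answers. An answer may consist of the entire germ of the data at the query point. After $N$ queries the method reports a pair $(x^{(N)},y^{(N)})\in\mathbb R^n\times K$, determined by the answers. ¤

Let the linearized Algorithm 2 report its last completed pair. By Theorem 1(i), (ii) and (vi), its reports converge and have residual $O(N^{-\alpha})$ for every $\alpha<1/(n-1)$.

**Theorem 2:** Let $n\ge4$. For every deterministic method there is a problem in $\mathcal P_n$ with the following property. If $R(x^{(N)},y^{(N)})=O(N^{-\alpha})$ for some $\alpha>1/(n-1)$, then $y^{(N)}$ does not converge. ¤

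We shall alter the multiplier inside a small ball which the method has not visited. The next lemma supplies many suitable balls. Given $\varepsilon>0$, call a closed ball of radius $s$ a *cell* if $\phi$ is affine on it, vanishes at its center, and has gradient norm in $[\varepsilon,4s]$ there.

**Lemma 6:** Suppose that $\phi=\rho u^1$ on the open ball $B'$ of radius $\rho/2$ about 0, and let $0<\nu<d$. For all small $\varepsilon$, one can change $\phi$ smoothly on a compact subset of $B'$ so that:

(i) on $B'$, $\|\nabla\phi\|\ge\varepsilon/2$ and $\|\nabla^2\phi\|$ is bounded by a constant depending only on $d$ and $\chi$;

(ii) a smooth diffeomorphism $\Phi$, equal to the identity off a compact subset of $B'$, maps $\{\phi=0\}\cap B'$ onto the disc $D=\{u^1=0\}\cap B'$;

(iii) $B'$ contains more than $\varepsilon^{-\nu}$ disjoint cells of a common radius.

**Proof:** Consider a cell of radius $s$, with coordinates chosen so that its center is 0 and $\phi=au^1$. First *flatten* $\phi$, replacing it by

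$$\big((1-\chi_s)a+\chi_s\varepsilon\big)u^1.\tag{17}$$

The zero set is unchanged, and the Hessian is $O(a/s)=O(1)$. Since $u^1\partial_1\chi_s\le0$, we have $\partial_1\phi\ge\varepsilon$. For $\|u\|\le s/2$, we now have $\phi=\varepsilon u^1$.

Next we *fold* $\phi$. Fix a smooth 4-periodic function $w$ with $|w|\le2$ and $w(\xi)=\xi$ for $|\xi|\le1$. Fix a positive $\kappa<\min\{1/(8C_\chi),1/(8\sqrt d)\}$. Put $b=\sqrt{\varepsilon s}$, and suppose that $b\le\kappa s$. For $\|u\|\le s/2$, replace $\phi$ by

$$\varepsilon\big(u^1-\kappa s\,\chi_{s/2}(u)\,w(u^2/b)\big),\tag{18}$$

where $u^2$ is the second coordinate. Then $\partial_1\phi\ge\varepsilon/2$, and the Hessian is $O(\varepsilon/s+\varepsilon/b+\varepsilon s/b^2)=O(1)$. Replacing the coordinate $u^1$ by the expression in parentheses defines a compactly supported diffeomorphism, which takes the new zero set to the old one.

For an integer $i$, consider the region $\|u\|\le s/4$, $|u^2-4ib|\le b$. There (18) equals $\varepsilon u^1-\kappa b(u^2-4ib)$, whose gradient norm lies in $[\varepsilon,2b]$. Choose $4ib$ and $u^1,u^3,\dots,u^d\in2b\mathbb Z$, all of modulus at most $\kappa s/2$, and put $u^2=4ib+bu^1/(\kappa s)$. These points are the centers of at least $(\kappa s/(8b))^d$ disjoint cells of radius $b/2$.

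Start with the closure of $B'$, and apply the construction to all cells through $q$ generations. The radii satisfy $s_0=\rho/2$ and $s_{j+1}=\sqrt{\varepsilon s_j}/2$, so $s_j$ is of order $\varepsilon^{1-2^{-j}}$. For fixed $q$ and small $\varepsilon$, the condition $b\le\kappa s$ holds throughout. The Hessian bounds do not accumulate, since each change is made where $\phi$ is affine. Composing the diffeomorphisms gives (ii).

The last generation has at least $(\kappa/16)^{qd}(s_0/s_q)^d$ cells. This proves (iii) if $q$ is chosen with $d(1-2^{-q})>\nu$. ¤

**Proof of Theorem 2:** We construct smooth pairs $(E,\phi)$ in rounds. They agree with $(E_0,\phi_0)$ outside the unit ball and have uniformly bounded Hessians. At the start of each round the following hold.

(I) We have $\|\nabla E\|<\|\nabla\phi\|$ everywhere, and the restriction of $E$ to $S=\{\phi=0\}$ has exactly one critical point $p$.

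(II) On a closed ball $B$ of radius $\rho\le1$ about $p$, $\phi$ is affine with gradient norm $\rho$, and $E=W+\theta\phi$. Here $\theta\in\{\sigma,-\sigma\}$, $\nabla W(p)=0$ and $0\prec\nabla^2W\preceq\sigma^2I$.

(III) The ball $B$ contains none of the points *marked* in earlier rounds. These are the $u$-components of all queries made so far, and of the reports at the ends of those rounds.

The pair $(E_0,\phi_0)$ has these properties with $p=0$ and $\rho=1$. All changes in a round will be supported in the interior of $B$.

The gradient of the Lagrangian of (16) is

$$\big((\lambda^1+\lambda^2)\nabla E+(\lambda^1-\lambda^2)\nabla\phi,\ \ 1-\lambda^1-\lambda^2\big).\tag{19}$$

If it vanishes, (I) forces both multipliers to be positive. At a Kuhn-Tucker point both constraints are therefore active, so $u\in S$. By (19) and (I), $u=p$.

Moreover, $R\ge\gamma$ for some $\gamma>0$ whenever $u\notin\operatorname{int}B$. To see this, take a sequence with $u\notin\operatorname{int}B$ and $R\to0$. If $u$ stays bounded along a subsequence, so do $t$ and $\lambda$, and a limit is a Kuhn-Tucker pair with $u\ne p$. If $\|u\|\to\infty$, then (19) keeps both multipliers away from zero, so $u^1=\phi(u)\to0$. The part of $\nabla E_0$ orthogonal to the first axis then has norm tending to $\sigma^2$, which contradicts $R\to0$.

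We now describe round $i$. After a rigid change of coordinates and the subtraction of a constant, we may suppose that $p=0$, $\phi=\rho u^1$ on $B$, and $W(0)=0$.

*Folding.* Put $\alpha_i=1/d+1/i$, and choose $\nu\in(1/\alpha_i,d)$. Apply Lemma 6 with $\varepsilon\le1$ so small that $N=N_i:=\lfloor\varepsilon^{-\nu}\rfloor-1$ exceeds $N_{i-1}$ (with $N_0=0$) and

$$N^{-\alpha_i}<\min\{\gamma,\ \sigma\varepsilon/(32\sqrt d)\}.\tag{20}$$

Let $s$ be the radius of the cells.

*Making $W$ small.* Let $\mu>0$ satisfy $\mu\|u\|^2\le W(u)$ on $B$. Its value will be fixed below. Replace $W$ by

$$(1-\chi_\rho)W+\chi_\rho\,\mu\|u\|^2.$$

This function has a positive radial derivative away from 0 and a bounded Hessian. Its gradient has norm at most $(1+C_\chi)\sigma^2\rho=\sigma\rho/8$. On $B'$ it equals $\mu\|u\|^2$, and there we replace it further by

$$W(u)=\mu\|\Xi(\Phi(u))\|^2.\tag{21}$$

Here $\Xi$ is a compactly supported diffeomorphism of $B'$ which preserves $D$, and is initially the identity. We keep $E=W+\theta\phi$ on $B$. The only critical point of $E$ on $S$ is then $\Phi^{-1}(a)$, where $a=\Xi^{-1}(0)$.

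We move $a$ to another point $a'\in D$ by a *push*, which replaces $\Xi$ by $\Xi\circ Z$. The map $Z$ is the time-one flow of the constant field $a-a'$, multiplied by a smooth cutoff which equals 1 on the segment $[a,a']$ and is supported in a tube around it inside $B'$. The $C^3$ norms of $Z$ and $Z^{-1}$ are bounded in terms of the width of the tube.

*Answering the queries.* Run the method up to its $N$th query and its $N$th report. We maintain an open ball about $a$, of radius $\varrho$, which contains no $\Phi$-image of a marked point. Initially $\varrho=\rho/4$.

When a new query or the final report arrives, one of the points $a\pm(\varrho/2)e_2$ is at distance at least $\varrho/2$ from the $\Phi$-image of its $u$-component. Push $a$ to that point in a tube of width $\varrho/4$, and halve $\varrho$. Then mark the new point and, if it is a query, answer it. Earlier answers are unaffected.

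*Moving to an unvisited cell.* At most $N+1$ points of $B$ are marked, so some cell contains none. Let $p'$ be its center. The distances from $a$ and $\Phi(p')$ to the marked images have a positive lower bound which is independent of the queries.

Join $a$ and $\Phi(p')$ by two segments through a point $v\in D$ with $\|v\|<\rho/4$. The choices of $v$ for which a given segment passes within $\zeta$ of a given marked image lie within $O(\zeta)$ of a line. Since $\dim D=d-1\ge2$, they form a set of measure $O(\zeta)$ in $D$. Hence, for some $\zeta>0$ independent of the queries, we can choose $v$ so that both segments stay at distance at least $\zeta$ from all marked images and from $\partial B'$. Two pushes of width $\zeta/2$ then move $a$ to $\Phi(p')$ without changing any answer.

*Fixing $\mu$.* The number of pushes is bounded above, and their widths are bounded below, independently of the queries and of $\mu$. So the $C^3$ norms of $\Xi\circ\Phi$ and its inverse have a bound which is known in advance. We can therefore fix $\rho'\le\min\{\varepsilon,s/8\}$ in advance so that the final function (21) has a positive definite Hessian within distance $\rho'$ of $p'$. We then fix $\mu$, still before running the method, so that

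$$\|\nabla W\|\le\sigma\rho'/16,\qquad\|\nabla^2W\|\le\sigma^2\quad\text{on }B'.\tag{22}$$

*The reported multiplier.* On all of $B$ we now have $\|\nabla\phi\|\ge\varepsilon/2$ and $\|\nabla W\|\le(\sigma/8)\|\nabla\phi\|$. Suppose that the $N$th report has $R\le N^{-\alpha_i}$. By (20), its $u$-component lies in $B$. Put $\xi=\lambda^1+\lambda^2$. From (19) we obtain $|\xi-1|\le R$ and

$$|\xi\theta+\lambda^1-\lambda^2|\le2\sqrt d\,R/\varepsilon+\xi\sigma/8.$$

With (20), this yields

$$|\lambda^2-\lambda^1-\theta|<\sigma/2.\tag{23}$$

*Reversing $\theta$.* In the unvisited cell, flatten $\phi$ as in (17), with $\rho'$ in place of $\varepsilon$. Then set

$$E=W+\theta\phi-2\theta\,\chi_{s/2}(u-p')\,\phi\quad\text{on }B.$$

Neither $S$ nor the restriction of $E$ to $S$ changes. On the support of the last term, $\phi$ is affine with gradient norm $\rho'$. By (22), throughout the cell,

$$\|\nabla E\|\le\big(\sigma/16+\sigma+2\sigma(1+C_\chi)\big)\|\nabla\phi\|<\|\nabla\phi\|.$$

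The new Hessians are bounded independently of the round, because $\rho'\le s$. Within distance $\rho'$ of $p'$ we have $E=W-\theta\phi$. Thus (I)–(III) hold with $p'$, $\rho'$ and $-\theta$, and the round is complete.

*Passing to the limit.* The balls $B$ are nested and shrink to a point $\hat u$. By the uniform Hessian bound, the pairs converge to a pair with Lipschitz gradients, which agrees with the pair of each round outside that round's ball. The limit problem has no Kuhn-Tucker point with $u\ne\hat u$. It has a minimizer, which is a Kuhn-Tucker point by the Mangasarian-Fromovitz condition. It therefore belongs to $\mathcal P_n$.

By (III), the method makes the same queries and end-of-round reports on the limit problem, and these reports have the same residuals. If the residuals are $O(N^{-\alpha})$ with $\alpha>1/d$, then (23) holds in every sufficiently late round. Since $\theta$ alternates between $\sigma$ and $-\sigma$, the multipliers do not converge. ¤

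## Conclusion

Under Assumptions 1 and 2, and for bounded centers, a finite penalty and total convergence of the triplets can be obtained without unique multipliers, second order nondegeneracy or a Łojasiewicz inequality.

The two properties have very different costs. The linearized Procedure A and the penalty test alone give a residual $O(\varepsilon)$ with a finite penalty in $O(\omega\varepsilon^{-2})$ evaluations. On $\mathcal P_n$ this already makes the primal iterates converge. Requiring the multipliers to converge as well raises the exponent to $n-1$ for $n\ge4$.

The lower bound concerns deterministic methods and data with Lipschitz gradients. We have not determined the exponent for randomized methods or for smoother data.

## Appendix. Second Order Trial Points

Suppose that the data are $C^2$. We combine a negative curvature step, as in [P1], with a second order correction of the kind used in [M1].

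At a center $z$, order the inequalities by decreasing $g^j(z)$. For each $i=0,\dots,m$, let $\bar G$ consist of $h$ and the first $i$ inequalities, and put $A=\bar G'(z)$. Skip this $i$ unless $A$ has full row rank and a nonzero kernel. Put

$$A^+=A^T(AA^T)^{-1},\qquad\bar y=-(A^+)^T\nabla f(z),\qquad\bar L=f+\langle\bar y,\bar G\rangle.$$

Let $e$ minimize $\langle e,\nabla^2\bar L(z)e\rangle$ over the unit vectors of $\ker A$. The trial points are

$$w_\pm=z\pm\varepsilon e-A^+\big(\bar G(z\pm\varepsilon e)-\bar G(z)\big).\tag{A1}$$

**Lemma A1:** Fix $c$. Let $z_k$ converge to a Kuhn-Tucker point $\hat x$ at which the active constraint gradients are linearly independent. Suppose that the Hessian of the Lagrangian there is not positive semidefinite on the subspace orthogonal to those gradients. Then, for all large $k$, one of the stage $k$ trial points at $z_k$ passes (9).

**Proof:** For large $k$, one choice of $\bar G$ consists exactly of the constraints active at $\hat x$. For this choice, $\bar y$ converges to their multiplier. By continuity, there is a $\nu>0$ such that $\langle e,\nabla^2\bar L(z_k)e\rangle\le-2\nu$ for large $k$.

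Since $Ae=0$, the correction in (A1) is $O(\varepsilon^2)$. Since $AA^+=I$, we have $\bar G(w_\pm)-\bar G(z_k)=o(\varepsilon^2)$. The other inequalities remain strictly satisfied. Also $\nabla\bar L(z_k)\in\ker A$, so this gradient is orthogonal to the correction. Therefore

$$\Psi_c(w_\pm)-\Psi_c(z_k)=\bar L(w_\pm)-\bar L(z_k)+o(\varepsilon^2)\le\pm\varepsilon\langle\nabla\bar L(z_k),e\rangle-\nu\varepsilon^2+o(\varepsilon^2).$$

For one of the two signs, the first term on the right is nonpositive. Since $\eta=o(\varepsilon^2)$ and $\varepsilon=o(\omega^{-1/2})$, that point passes (9). ¤
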